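# A short proof of the limit theorem for the empirical process in Mallows distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat F_n$ be the empirical distribution function of a random sample from $F$, and let $d_2$ be the Mallows distance. Samworth and Johnson (2005) used the Hungarian construction to find the limit law of $nd_2^2(\hat F_n,F)$, under four conditions on the density and hazard function. We derive their theorem from the Cauchy–Schwarz inequality and Donsker's theorem. We assume only that the quantile function is locally absolutely continuous, with a derivative $q$ satisfying $\int_0^1p(1-p)q(p)^2\,dp<\infty$. The key observation is that the quantile process depends linearly on $q$, with a bound that is uniform in $n$. We also prove their limit theorems for the three other tail regimes, each under a subset of the original hazard conditions and without the Hungarian construction.

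**Running Title:** A short proof for the Mallows distance

**Keywords:** Brownian bridge, hazard function, Mallows distance, quantile process, Wasserstein distance.

**Mathematics Subject Classification:** Primary 62E20; Secondary 60F17; 62G30.

## 1 Introduction

On the real line, the quadratic cost of transporting a sample to its population is the squared $L_2$-norm of a difference of quantile functions. Its limit law provides the critical values of several tests of fit.

**Definition 1.** *For distribution functions $F$ and $G$, the Mallows (or $L_2$-Wasserstein) distance is*
$$d_2(F,G)=\|F^{-1}-G^{-1}\|,$$
*where $F^{-1}(p)=\inf\{x:F(x)\ge p\}$ and $\|\cdot\|$ is the norm of $L_2(0,1)$.*

Write $\hat F_n$ for the empirical distribution function of $n$ independent observations from $F$. Put $Q=F^{-1}$ and $q=Q'$, so that $q=1/f(Q)$ when $F$ has a density $f$ that is positive and continuous on an interval carrying all the mass. Theorem 1 of Samworth and Johnson (2005) gives conditions under which
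$$nd_2^2(\hat F_n,F)\xrightarrow{d}\int_0^1B^2(p)\,q(p)^2\,dp, \tag{1.1}$$
where $B$ is a Brownian bridge. Their proof combines a weighted Hungarian approximation of the quantile process, an integral test for the bridge, a stability criterion for sample maxima and a Hardy inequality.

Earlier $L_2$ results include those of Mason (1984) and del Barrio et al. (1999, 2000). The most elementary previous treatment that we know is by del Barrio, Giné and Utzet (2005), who replace strong approximation by limit theorems for quadratic forms in exponential variables. Both proofs from 2005 rest on linearising $Q$ far into the tails. This calls for a condition on $f'$ and for a separate argument at the sample extremes.

Our proof of (1.1) has no such linearisation, no coupling and no separate treatment of extremes. It uses one deterministic inequality, which we prove in a few lines. That inequality is not new. It is a one-dimensional form of Peyre's (2018) comparison of $d_2$ with a dual Sobolev norm (see also Ledoux (2017)), and its expectation is, up to the constant, a bound of Bobkov and Ledoux (2019). Our contribution is to apply it to the *error* made in approximating $q$ by a continuous function of compact support. Related ideas occur in Goldfeld et al. (2024), who use dual Sobolev norms to obtain limit laws for smoothed Wasserstein distances, and in Beare and Kaji (2026), who use a Lipschitz bound and continuous approximation to study the quantile process in $L_1$.

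Section 2 is arranged as follows.

1. Section 2.1 proves (1.1) whenever $Q$ is locally absolutely continuous and $\int_0^1p(1-p)q^2\,dp<\infty$. This is the main result, and its proof uses nothing from later sections.

2. Section 2.2 proves the centred limit theorem of Samworth and Johnson (their Theorem 2). Here the density is smooth, the hazard function diverges, and the reciprocal hazard has bounded derivative.

3. Section 2.3 proves their centred and scaled approximation (their Theorem 4). In either tail, divergence of the hazard may now be replaced by the condition that the derivative of its reciprocal tends to zero.

4. Section 2.4 proves their theorem for smooth Pareto-type tails of index $\alpha>2$ (their Theorem 5), using the inequality of Section 2.1 again.

Section 3 gives an application to testing, and Section 4 contains some remarks.

## 2 Limit theorems for the Mallows distance

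Let $a=\sup\{x:F(x)=0\}$ and $b=\inf\{x:F(x)=1\}$, which may be infinite. We keep the labels that Samworth and Johnson give to their conditions. The first is:

**(A1):** $F$ has a density $f$ which is positive and continuously differentiable on $(a,b)$.

**Definition 2.** *Under (**A1**), the two-sided hazard function is $h=f/\min(F,1-F)$ on $(a,b)$.*

We realise the sample as $Q(U_1),\dots,Q(U_n)$, where the $U_i$ are independent and uniform on $(0,1)$, with empirical distribution function $\hat G_n$. Then $\hat G_n^{-1}(p)=U_{(\lceil np\rceil)}$ and $\hat F_n^{-1}=Q\circ\hat G_n^{-1}$. Let $S_j=Y_1+\dots+Y_j$, where the $Y_i$ are independent standard exponential variables, and recall that
$$(U_{(j)})_{j\le n}\overset{d}{=}(S_j/S_{n+1})_{j\le n}. \tag{2.1}$$

We use two textbook facts. The first is the unweighted limit theorem for uniform quantiles:
$$u_n(p):=n^{1/2}\{\hat G_n^{-1}(p)-p\}\xrightarrow{d}B(p)\ \text{ in }L_2(0,1),\qquad \delta_n:=\sup_p|\hat G_n^{-1}(p)-p|\xrightarrow{p}0. \tag{2.2}$$
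Indeed, under (2.1) we have $u_n(p)=(n/S_{n+1})\,n^{-1/2}(S_{\lceil np\rceil}-pS_{n+1})$, so (2.2) follows from Donsker's theorem and the law of large numbers.

The second is the *approximation theorem* (Billingsley, 1999, Theorem 3.2). In a separable normed space, suppose that $\xi_{n,k}\xrightarrow{d}\zeta_k$ as $n\to\infty$, that $\zeta_k\xrightarrow{d}\zeta$, and that $\lim_k\limsup_n\mathbb P(\|\xi_n-\xi_{n,k}\|>\epsilon)=0$ for every $\epsilon>0$. Then $\xi_n\xrightarrow{d}\zeta$.

### 2.1 Integrable reciprocal hazard: convergence without centering

Samworth and Johnson prove (1.1) under (**A1**) and the following conditions, where derivatives of $1/h$ are taken away from the median.

**(A2):** $(1/h)'$ is bounded;

**(A3):** $h(x)\to\infty$ at both $a$ and $b$;

**(A4):** $\int_a^b dx/h(x)<\infty$.

For a measurable function $g$ on $(0,1)$, put
$$J(g)=\int_0^1p(1-p)\,g(p)^2\,dp.$$
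Under (**A1**), the substitution $x=Q(p)$ gives $\int_a^b dx/h(x)=\int_0^1\min(p,1-p)\,q^2\,dp\ge J(q)$. The following theorem therefore contains theirs, and shows that (**A2**) and (**A3**) can be dropped.

**Theorem 1.** *Suppose that $Q$ is locally absolutely continuous on $(0,1)$ and $J(q)<\infty$, as is the case under (**A1**) and (**A4**). Then*
$$n^{1/2}(\hat F_n^{-1}-Q)\xrightarrow{d}qB\quad\text{in }L_2(0,1).$$
*In particular, (1.1) holds.*

The proof needs one lemma.

**Lemma 2.** *Let $G$ be the distribution function of a probability measure on $(0,1)$, let $g$ be locally integrable on $(0,1)$, and set $D(p)=\int_p^{G^{-1}(p)}g(t)\,dt$. Then*
$$\|D\|^2\le4\int_0^1\{G(t)-t\}^2g(t)^2\,dt.$$

*Proof.* Replacing $g$ by $|g|$ can only increase $|D|$. By monotone convergence, we may therefore assume that $g$ is non-negative and bounded, so that $\|D\|<\infty$.

Suppose that $t$ lies strictly between $p$ and $v=G^{-1}(p)$.

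- If $p<t<v$, then $G^{-1}(t)\ge v$ and $G(t)<p<t$.
- If $v<t<p$, then $G^{-1}(t)\le v$ and $t<p\le G(t)$.

In both cases $|\int_t^vg|\le|D(t)|$, and $p$ lies between $t$ and $G(t)$. Hence
$$D(p)^2=2\int_p^vg(t)\Big(\int_t^vg\Big)dt\le2\int_0^1g(t)\,|D(t)|\,\mathbb 1_{\{p\text{ lies between }t\text{ and }G(t)\}}\,dt.$$
Integrating over $p$ and applying Cauchy–Schwarz, we obtain
$$\|D\|^2\le2\int_0^1g(t)\,|D(t)|\,|G(t)-t|\,dt\le2\|D\|\Big(\int_0^1\{G(t)-t\}^2g(t)^2\,dt\Big)^{1/2}.\qquad\square$$

*Proof of Theorem 1.* Define
$$\Delta_ng(p)=n^{1/2}\int_p^{\hat G_n^{-1}(p)}g(t)\,dt.$$
The map $\Delta_n$ is linear, and $\Delta_nq=n^{1/2}(\hat F_n^{-1}-Q)$. Since $n\mathbb E\{\hat G_n(t)-t\}^2=t(1-t)=\mathbb EB^2(t)$, Lemma 2 gives, for every $n$,
$$\mathbb E\|\Delta_ng\|^2\le4J(g),\qquad\text{while}\qquad\mathbb E\|gB\|^2=J(g). \tag{2.3}$$

Suppose first that $g$ is continuous with compact support, and let $\omega$ be its modulus of continuity. Then $|\Delta_ng-gu_n|\le\omega(\delta_n)|u_n|$, so (2.2) shows that $\Delta_ng\xrightarrow{d}gB$.

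Such functions are dense in $L_2\big(p(1-p)\,dp\big)$, so we may choose a sequence $(g_k)$ of them with $J(q-g_k)\to0$. By linearity and (2.3),
$$\sup_n\mathbb E\|\Delta_nq-\Delta_ng_k\|^2\le4J(q-g_k)\to0,\qquad\mathbb E\|qB-g_kB\|^2=J(q-g_k)\to0.$$
The approximation theorem gives $\Delta_nq\xrightarrow{d}qB$. Taking squared norms yields (1.1). $\square$

### 2.2 Divergent hazard function: convergence after centering

Throughout this subsection and the next, we assume (**A1**) and (**A2**) and take $n\ge2$. The letter $C$ denotes constants depending only on $F$. Let $I_n=[\frac1{n+1},\frac n{n+1}]$, and define
$$A_n=\int_{I_n}p(1-p)q^2\,dp,\qquad M_n(B)=\int_{I_n}\{B^2(p)-p(1-p)\}q^2\,dp,\qquad c_n^2=\int_{Q(I_n)}\frac{dx}{h(x)^3}.$$
The next result is Theorem 2 of Samworth and Johnson without their condition (**A5**), which further restricts $(1/h)'$ in the tails.

**Theorem 3.** *Assume (**A1**)–(**A3**).*

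*(i) If $\int_a^bh^{-3}\,dx<\infty$, then $M_n(B)$ has a mean-square limit $M$, and $nd_2^2(\hat F_n,F)-A_n\xrightarrow{d}M$.*

*(ii) If $\int_a^bh^{-3}\,dx=\infty$, then neither $M_n(B)$ nor $nd_2^2(\hat F_n,F)-A_n$ is tight.*

We work on the logistic scale. Put
$$w=p(1-p),\qquad y=\log\frac p{1-p},\qquad\lambda(y)=\frac{dQ}{dy}=wq(p),\qquad L=\log n.$$
Then $dp=w\,dy$ and $e^{-|y|}/4\le w\le e^{-|y|}$, and $I_n$ corresponds to $[-L,L]$. At $x=Q(p)$ we have $1/h(x)=\lambda(y)/\max(p,1-p)$. Consequently
$$\int_{-L}^L\lambda^4\,dy\le c_n^2\le8\int_{-L}^L\lambda^4\,dy, \tag{2.4}$$
and differentiation gives
$$(\log\lambda)'(y)=\begin{cases}p\,(1/h)'(x)+1-p,&y>0,\\(1-p)(1/h)'(x)-p,&y<0.\end{cases} \tag{2.5}$$
Thus (**A2**) says that $\log\lambda$ is Lipschitz.

All our error terms will be bounded by $r_n=r_n^++r_n^-$, where
$$r_n^\pm=\int_0^\infty\lambda(\pm y)^2e^{-|y-L|/4}\,dy.$$
The Lipschitz property implies that
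$$\lambda(\pm L)^2\le Cr_n. \tag{2.6}$$

We need two lemmas. The first is proved in the Appendix.

**Lemma 4.** *Assume (**A1**), (**A2**) and $r_n<\infty$. On a suitable probability space carrying the sample, there are Brownian bridges $B_n$ such that*
$$nd_2^2(\hat F_n,F)-A_n=M_n(B_n)+O_p(r_n).$$

**Lemma 5.** *Assume (**A1**) and (**A2**), and let $\sigma_n^2=\operatorname{Var}M_n(B)$. Then $C^{-1}c_n\le\sigma_n\le Cc_n$. Moreover:*

*(i) if $(c_n)$ is bounded, then $M_n(B)$ converges in mean square;*

*(ii) if $c_n\to\infty$ and $r_n=o(c_n)$, then $M_n(B)/\sigma_n\xrightarrow{d}N(0,1)$.*

*Proof.* The Gaussian process $Z(y)=B(p)/w^{1/2}$ has covariance $e^{-|y-z|/2}$, and $M_n(B)=\int_{-L}^L\lambda^2(Z^2-1)\,dy$. For a bounded Borel set $E$, the inequality $2\lambda(y)^2\lambda(z)^2\le\lambda(y)^4+\lambda(z)^4$ gives
$$\operatorname{Var}\int_E\lambda^2(Z^2-1)\,dy=2\int_E\int_E\lambda(y)^2\lambda(z)^2e^{-|y-z|}\,dy\,dz\le4\int_E\lambda^4\,dy.$$
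With (2.4), this proves the upper bound on $\sigma_n$, and also the Cauchy criterion needed for (i). For the lower bound, take $E=[-L,L]$ and restrict the double integral to $|y-z|\le1$, where $\lambda(z)\ge\lambda(y)/C$.

For (ii), let $\mu_{n,j}$ be the eigenvalues of the covariance operator of $\lambda Z$ on $L_2[-L,L]$. Then $M_n(B)\overset d=\sum_j\mu_{n,j}(N_j^2-1)$, with independent standard normal $N_j$. Since $\int e^{-|y|/2}\,dy=4$, the Lipschitz property and (2.6) give
$$\max_j\mu_{n,j}\le4\max_{|y|\le L}\lambda(y)^2\le C\max_{2\le i\le n}r_i=o(c_n),$$
where the last step uses that $c_n$ increases to infinity. As $\sigma_n^2=2\sum_j\mu_{n,j}^2$, it follows that $\sum_j\mu_{n,j}^3=o(\sigma_n^3)$. Lyapunov's theorem now applies. $\square$

*Proof of Theorem 3.* By (**A3**), $\lambda(y)\to0$ as $|y|\to\infty$. Substituting $y=L+s$ and using dominated convergence, we see that $r_n^\pm\to0$. Both parts now follow from Lemmas 4 and 5. $\square$

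### 2.3 Divergent or slowly changing hazard function: centering and scaling

The next result contains Theorem 4 of Samworth and Johnson, again without (**A5**). Normal limits like the one in its last sentence appear, under regular variation conditions, in del Barrio, Giné and Utzet (2005).

**Theorem 6.** *Assume (**A1**) and (**A2**). Suppose that at each endpoint of $(a,b)$, either $h\to\infty$ or $(1/h)'\to0$. Then, with the bridges of Lemma 4,*
$$\frac{nd_2^2(\hat F_n,F)-A_n}{c_n}=\frac{M_n(B_n)}{c_n}+o_p(1). \tag{2.7}$$
*If also $c_n\to\infty$, then $\{nd_2^2(\hat F_n,F)-A_n\}/\sigma_n\xrightarrow{d}N(0,1)$.*

*Proof.* By Lemmas 4 and 5, it is enough to show that $r_n=o(c_n)$. By symmetry we consider only $r_n^+$. If $h\to\infty$ at $b$, then $r_n^+\to0$ as above, while $c_n\ge c_2>0$.

Suppose instead that $(1/h)'\to0$ at $b$. By (2.5), $(\log\lambda)'(y)\to0$ as $y\to\infty$. Hence $\lambda(y)\le C\lambda(L)e^{|y-L|/16}$ for all $y\ge0$, and so $r_n^+\le C\lambda(L)^2$. Also $\lambda(L-s)/\lambda(L)\to1$ for each fixed $s$. By (2.4) and Fatou's lemma,
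$$\frac{c_n^2}{\lambda(L)^4}\ge\int_0^L\Big\{\frac{\lambda(L-s)}{\lambda(L)}\Big\}^4ds\to\infty.\qquad\square$$

### 2.4 Pareto-type hazard function: a limit governed by the extremes

The last regime is described by the following condition.

**(A7):** $b=\infty$, and $xh(x)$ tends to a finite limit $\alpha>0$ as $x\to\infty$.

**Theorem 7.** *Assume (**A1**), and (**A7**) with $\alpha>2$. Then*
$$\frac n{Q(1-\frac1n)^2}\int_{1/2}^1\{\hat F_n^{-1}(p)-Q(p)\}^2\,dp\xrightarrow{d}\int_0^\infty\big(S_{\lceil u\rceil}^{-1/\alpha}-u^{-1/\alpha}\big)^2\,du. \tag{2.8}$$

The proof is in the Appendix. The range $0<u\le1$ contributes
$$Y_1^{-2/\alpha}-\frac{2\alpha}{\alpha-1}Y_1^{-1/\alpha}+\frac\alpha{\alpha-2},$$
so the limit agrees with the one in Theorem 5 of Samworth and Johnson. Their assumption (**A2**) is not needed.

## 3 Application to tests of fit

Theorem 1 gives convergence of the whole process, so statistics with estimated parameters need no further approximation. Let $F$ have mean zero and variance one, and let $s_n^2$ be the variance of $\hat F_n$. The Mallows statistic for the location-scale family of $F$, studied by del Barrio et al. (1999, 2000) and by Samworth and Johnson, is
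$$R_n=1-s_n^{-2}\Big(\int_0^1\hat F_n^{-1}Q\,dp\Big)^2.$$

**Corollary 8.** *If $F$ satisfies the hypotheses of Theorem 1 and the sample comes from its location-scale family, then*
$$nR_n\xrightarrow{d}\int_0^1B^2q^2\,dp-\Big(\int_0^1Bq\,dp\Big)^2-\Big(\int_0^1BqQ\,dp\Big)^2.$$

*Proof.* By invariance we may sample from $F$. The functions $1$ and $Q$ are orthonormal in $L_2(0,1)$. Let $\Pi$ be the projection onto their orthogonal complement. Then $ns_n^2R_n=n\|\Pi\hat F_n^{-1}\|^2=\|\Pi\Delta_nq\|^2$, which converges in distribution to $\|\Pi(qB)\|^2$. Finally, $s_n^2\to1$ almost surely. $\square$

## 4 Concluding remarks

The integral condition in Theorem 1 is sharp. Suppose that $Q$ is locally absolutely continuous and $J(q)=\infty$, and put $g_k=\min(q,k)$. Then $\|\Delta_nq\|\ge\|\Delta_ng_k\|$, and the proof of Theorem 1 applies to $g_k$. Writing $\mu_j$ for the covariance eigenvalues of $g_kB$, which sum to $J(g_k)$, we obtain
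$$\limsup_n\mathbb Ee^{-\|\Delta_nq\|^2}\le\mathbb Ee^{-\|g_kB\|^2}=\prod_j(1+2\mu_j)^{-1/2}\le\{1+2J(g_k)\}^{-1/2}.$$
Letting $k\to\infty$ shows that $nd_2^2(\hat F_n,F)\to\infty$ in probability.

The simplification is greatest for Theorems 1 and 7, which need no Gaussian coupling. For Theorems 3 and 6 we keep the plan of Samworth and Johnson: couple on $I_n$, and treat the two ends separately. The gain there is that a second-moment calculation with the Skorokhod embedding replaces the Hungarian construction. The use of that embedding for weighted approximations is due to earlier authors; see Csörgő and Horváth (1986) and Mason (1991).

Finally, (2.7) also holds for the Hungarian bridges in terms of which Samworth and Johnson state it. For a fixed $\kappa\in(0,1/2)$, those bridges satisfy $|\Delta_nq-qB_n|\le O_p(1)\,q\,w^{1/2}(nw)^{-\kappa}$ uniformly on $I_n$. Since $\mathbb E|B_n(p)|\le w^{1/2}$, this gives
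$$\int_{I_n}|(\Delta_nq)^2-q^2B_n^2|\,dp=O_p\Big(\int_{-L}^L\lambda^2(nw)^{-\kappa}\,dy\Big).$$
With Step 4 of the proof below, we obtain Lemma 4 with $\min(\kappa,1/4)$ in place of $1/4$ in the definition of $r_n$. The proof of Theorem 6 works for any positive exponent, on replacing $1/16$ by a quarter of that exponent.

## A Appendix

*Proof of Lemma 4.* We use two classical results.

- *Rényi's (1953) representation.* The vector $\big(-\log(1-U_{(k)})\big)_{k\le n}$ has the law of $\big(\sum_{j\le k}Y_j/(n-j+1)\big)_{k\le n}$.
- *Skorokhod's embedding* (Billingsley, 1995, Section 37). If $W$ is a Brownian motion and $\xi$ has mean zero and finite fourth moment, then there is a stopping time $T$ with $W(T)\overset d=\xi$, $\mathbb ET=\mathbb E\xi^2$ and $\mathbb ET^2<\infty$.

For $p\in I_n$, write
$$k=\lceil np\rceil,\qquad\tau=\frac p{1-p},\qquad m=nw\ge\tfrac14e^{L-|y|}\ge\tfrac14.$$

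1. *The coupling.*

Let $\theta_j=n^{1/2}/(n-j+1)$. Apply the embedding of $Y_1-1$ repeatedly, using the strong Markov property and Brownian scaling. This gives stopping times $T_1\le\dots\le T_n$ and independent standard exponential variables $Y_j$ with
$$W(T_i)=\sum_{j\le i}\theta_j(Y_j-1),\qquad\mathbb ET_i=\sum_{j\le i}\theta_j^2,\qquad\operatorname{Var}T_i\le C\sum_{j\le i}\theta_j^4.$$
Define the order statistics from these $Y_j$ by Rényi's representation, and define the bridge $B_n(p)=(1-p)W(p/(1-p))$. To place all the bridges on one space with a given sample sequence, draw each $B_n$ from its conditional law given the $n$ order statistics.

Put
$$Z=\frac{W(\tau)}{\tau^{1/2}}=\frac{B_n(p)}{w^{1/2}},\qquad Z_n=\Big(\frac n\tau\Big)^{1/2}\log\frac{1-p}{1-U_{(k)}}=\frac{W(T_k)+\beta}{\tau^{1/2}},$$
where $\beta=\sum_{j\le k}\theta_j+n^{1/2}\log(1-p)$.

For a positive increasing function $\psi$, the sum $n^{-1}\sum_{i=0}^{k-1}\psi(i/n)$ is within $\psi(p)/n$ of $\int_0^p\psi$. Taking $\psi(t)=(1-t)^{-1}$ and $\psi(t)=(1-t)^{-2}$ gives
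$$\beta^2\le\tau/m,\qquad|\mathbb ET_k-\tau|\le\tau/m.$$
Also $\theta_j^2\le\tau/m$ for $j\le k$, so $\operatorname{Var}T_k\le C\tau^2/m$. By Itô's isometry,
$$\mathbb E\{W(T_k)-W(\tau)\}^2=\mathbb E|T_k-\tau|\le C\tau m^{-1/2}.$$
Expanding the fourth power of a sum of independent centred variables gives $\mathbb EW(T_k)^4\le9(\mathbb ET_k)^2\le C\tau^2$. Therefore
$$\mathbb E(Z_n-Z)^2\le Cm^{-1/2},\qquad\mathbb EZ_n^4\le C. \tag{A.1}$$

2. *The displacement on the logistic scale.*

Let $V(p)=\log\{U_{(k)}/(1-U_{(k)})\}-y$ and $V_n^*=\sup_{I_n}|V|$. By (2.1), the process $V$ has the law of
$$\log\frac{S_k}{np}-\log\frac{S_{n+1}-S_k}{n(1-p)}.$$
On $I_n$, both $k/(np)$ and $(n+1-k)/\{n(1-p)\}$ lie in $[1,3]$. The strong law shows that $\sup_j|\log(S_j/j)|<\infty$ almost surely, and the sums taken backwards from $Y_{n+1}$ have the same joint law as the forward sums. Hence $V_n^*=O_p(1)$.

3. *The range $p\in I_n$.*

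With respect to the variable $-\log(1-p)$, the derivatives of $Q$ and $y$ are $\lambda/p$ and $1/p$. The logarithms of both derivatives are Lipschitz functions of $y$. Between $p$ and $U_{(k)}$, this variable changes by $(\tau/n)^{1/2}Z_n=pm^{-1/2}Z_n$. The mean value theorem therefore gives
$$Q(U_{(k)})-Q(p)=\eta\lambda m^{-1/2}Z_n,\qquad V=\eta'm^{-1/2}Z_n,$$
where $|\log\eta|$ and $|\log\eta'|$ are at most $C|V|$. Thus $(\Delta_nq)^2\,dp=\eta^2\lambda^2Z_n^2\,dy$, and
$$|\eta^2-1|\le C|V|e^{C|V|}\le Ce^{CV_n^*}m^{-1/2}|Z_n|.$$
Since $q^2B_n^2\,dp=\lambda^2Z^2\,dy$, it follows that
$$\int_{I_n}|(\Delta_nq)^2-q^2B_n^2|\,dp\le Ce^{CV_n^*}\int_{-L}^L\lambda^2\big\{m^{-1/2}|Z_n|^3+|Z_n^2-Z^2|\big\}\,dy.$$
By (A.1) and Cauchy–Schwarz, the last integral has expectation at most $C\int_{-L}^L\lambda^2m^{-1/4}\,dy\le Cr_n$. By Step 2, the left-hand side is $O_p(r_n)$.

4. *The range $p\notin I_n$.*

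Let $\epsilon=1/(n+1)$. On $(0,\epsilon]$ we have $\hat F_n^{-1}=Q(U_{(1)})$, so
$$\int_0^\epsilon(\Delta_nq)^2\,dp\le2\{Q(U_{(1)})-Q(\epsilon)\}^2+2n\int_0^\epsilon\{Q(\epsilon)-Q(p)\}^2\,dp.$$
The first difference equals $\int_{-L}^{-L+V(\epsilon)}\lambda\,dy$, whose modulus is at most $\lambda(-L)V_n^*e^{CV_n^*}$. Its square is $O_p(r_n)$ by (2.6).

For the second term, apply Lemma 2 with $G$ the point mass at $\epsilon$ and $g=q\mathbb 1_{(0,\epsilon)}$. This bounds the term by
$$8n\int_0^\epsilon p^2q^2\,dp\le32\int_{-\infty}^{-L}\lambda^2e^{L-|y|}\,dy\le32r_n.$$
The interval $(1-\epsilon,1)$ is symmetric. Adding the three ranges proves the lemma. $\square$

*Proof of Theorem 7.* Let $x_n=Q(1-1/n)$, which tends to infinity, and let $\phi_n(u)=Q(1-u/n)/x_n$. Condition (**A7**) says that $(1-p)q(p)/Q(p)\to1/\alpha$ as $p\to1$. Fix $0<\gamma<1/\alpha<\gamma'<1/2$. Choose $p_0\in(1/2,1)$ such that, on $[p_0,1)$, the function $Q$ is positive and this ratio lies in $[\gamma,\gamma']$.

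At $p=1-u/n$ the ratio equals $-u\phi_n'(u)/\phi_n(u)$. Integrating from $u=1$ shows that $\phi_n(u)\to u^{-1/\alpha}$ locally uniformly on $(0,\infty)$. It also shows that, for large $n$,
$$0<\phi_n(u)\le u^{-\gamma'}\quad(0<u\le1),\qquad0<\phi_n(u)\le u^{-\gamma}\quad\big(1\le u\le n(1-p_0)\big). \tag{A.2}$$
By (2.1) and symmetry, we may take $1-U_{(n+1-j)}=S_j/S_{n+1}$. Fix an integer $K\ge2$.

1. *The range $1-K/n<p<1$.*

The contribution of this range to the left-hand side of (2.8) is
$$\int_0^K\big\{\phi_n(nS_{\lceil u\rceil}/S_{n+1})-\phi_n(u)\big\}^2\,du\xrightarrow{a.s.}\int_0^K\big(S_{\lceil u\rceil}^{-1/\alpha}-u^{-1/\alpha}\big)^2\,du,$$
by the strong law, (A.2) and dominated convergence. As $K\to\infty$, these limits increase to the right-hand side of (2.8). That integral is almost surely finite, because the law of the iterated logarithm makes its integrand $O(u^{-1-2/\alpha}\log\log u)$ at infinity.

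2. *The range $1/2\le p\le1-K/n$.*

Let $g=q\mathbb 1_{[1/4,\,1-K/(2n)]}$. We have $\Delta_nq=\Delta_ng$ throughout this range on the event
$$\big\{\hat G_n^{-1}(1/2)\ge1/4,\ \ \hat G_n^{-1}(1-K/n)\le1-K/(2n)\big\}.$$
As $n\to\infty$, the probability of this event tends to $\mathbb P(S_{K+1}\ge K/2)$, which in turn tends to one as $K\to\infty$. By (2.3) and (A.2),
$$\frac{\mathbb E\|\Delta_ng\|^2}{x_n^2}\le\frac4{x_n^2}\int_{1/4}^{p_0}q^2\,dp+4\gamma'^2\int_{K/2}^\infty u^{-1-2\gamma}\,du.$$
This tends to zero when $n\to\infty$ and then $K\to\infty$. Markov's inequality and the approximation theorem complete the proof. $\square$
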